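# Smoothness Determines the Last-iterate Rate in Constrained Saddle-point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Lee, Zhang and Luo (2021) analyzed Optimistic Gradient Descent Ascent (OGDA) under an error bound called SP-MS, which has a parameter $\beta\ge0$. They proved that the squared distance to the equilibria decays linearly when $\beta=0$ and as $O(t^{-1/\beta})$ when $\beta>0$. Without an error bound, the known last-iterate rate for the duality gap is $O(t^{-1/2})$.

We determine the optimal exponent for every $\beta>0$ as a function of the order of smoothness $k\ge1$ of the gradient. The feasible sets may be polytopes, semialgebraic sets or smooth convex bodies, and the objective needs no algebraic or analytic structure. The exponent is $1/\beta$ up to $k=2-\frac1{\beta+1}$. It then increases as $\frac{2(k-1)}{\beta k-k+1}$, and equals $2/\beta$ from $k=\beta+1$ on. Matching lower bounds hold for all $(\beta,k)$. With no error bound at all, we show that the last-iterate duality gap of each fixed problem is $O(t^{-3/4+1/(2k)})$ when $k>2$. For $k\le2$, no exponent above $1/2$ is possible.

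## 1 Introduction

OGDA is a standard method for the convex-concave problem $\min_x\max_y f(x,y)$. It uses one gradient per round, two players can run it separately, and with a constant step size its iterates converge without averaging.

Wei et al. (2021) related its speed in constrained problems to *Saddle-Point Metric Subregularity* (SP-MS). Their Theorem 8 gives linear convergence for $\beta=0$, a case that includes bilinear games over polytopes. Flat objectives and curved feasible sets can lead to $\beta>0$, and then the theorem gives squared distance $O(t^{-1/\beta})$. Their paper does not settle whether this exponent is right. For their bilinear game on a curved set, their upper and lower bounds are $O(t^{-1/3})$ and $\Omega(t^{-2})$.

We show that the answer depends on the smoothness of $f$. If the gradient is only Lipschitz, the exponent $1/\beta$ cannot be improved, even on a square. If the Hessian is Lipschitz, the exponent improves for every $\beta>0$, to $2/\max\{\beta,2\beta-1\}$. With enough derivatives it doubles. Theorems 3 and 4 give the exact exponent for every real order of smoothness.

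The same method applies when no error bound holds, as can happen even for $C^\infty$ objectives. Theorem 6 shows that any Hölder smoothness beyond a Lipschitz Hessian improves the $t^{-1/2}$ rate of the duality gap by a power of $t$. Theorem 7 shows that this threshold is exact.

All results concern unmodified OGDA with a constant step size. The exponents are explicit and independent of the dimension. The multiplicative constants are not explicit, and they depend on the problem, the step size and the starting point.

## 2 Related Work

**Last-iterate rates for OGDA.** Convergence of the iterates goes back to Popov (1980). Cai, Oikonomou and Zheng (2022) and Gorbunov, Taylor and Gidel (2022) proved the rate $O(t^{-1/2})$ with constraints. We use the potential function of the first of these papers. The matching lower bound of Golowich, Pattathil and Daskalakis (2020) chooses a bilinear game depending on the horizon, so it does not determine the rate on a fixed problem. Faster worst-case rates are available for modified algorithms, for example by anchoring (Yoon and Ryu, 2021).

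**Error bounds and metric subregularity.** Under Hölder error bounds, Li and Mordukhovich (2012) studied the proximal point method, and Borwein, Li and Tam (2017, Theorem 3.3) studied averaged iterations. In our notation, the latter rate is again $t^{-1/\beta}$ for the squared distance. The exponent $2/\beta$ is familiar in minimization, where the objective is a potential (Attouch and Bolte, 2009). Jia, Shehu and Yao (2026, Theorem 8.7) obtain it for the proximal point method under a growth condition on $\langle F(z),z-z^*\rangle$. That condition excludes rotation around the equilibrium, which SP-MS allows and which is the main difficulty here. We know of no earlier result that relates these exponents to higher smoothness.

**Multiplicative weights.** Wei et al. also proved linear convergence of optimistic multiplicative weights in matrix games with a unique equilibrium. Uniqueness has since been removed, by Orabona (2026) for asymptotic convergence and in arXiv:2612.48891 for the linear rate. We consider only OGDA.

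## 3 Notations and Preliminaries

Let $\mathcal X,\mathcal Y$ be closed convex sets and $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^N$. Let $f$ be differentiable and convex-concave, and put $F=(\nabla_xf,-\nabla_yf)$. We assume that the set $\mathcal Z^*$ of equilibria is nonempty. Norms are Euclidean, $\Pi$ denotes projection, and $\mathcal N(z)$ is the normal cone of $\mathcal Z$ at $z$. The duality gap and the residual are
$$\alpha_f(z)=\sup_{y'\in\mathcal Y}f(x,y')-\inf_{x'\in\mathcal X}f(x',y),\qquad \mathrm{res}(z)=\min_{n\in\mathcal N(z)}\|F(z)+n\|.$$
For $z,z'\in\mathcal Z$ we have $\langle F(z),z-z'\rangle\le \mathrm{res}(z)\|z-z'\|$. Hence $\alpha_f\le\mathrm{diam}(\mathcal Z)\cdot\mathrm{res}$ when $\mathcal Z$ is bounded.

**Definition 1 (SP-MS; Wei et al., 2021).** SP-MS holds with parameter $\beta\ge0$ if, for some $C>0$ and all $z\in\mathcal Z\setminus\mathcal Z^*$,
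$$\sup_{z'\in\mathcal Z\setminus\{z\}}\frac{\langle F(z),z-z'\rangle}{\|z-z'\|}\ge C\,\mathrm{dist}(z,\mathcal Z^*)^{\beta+1}.$$

The condition implies
$$\mathrm{res}(z)\ge C\,\mathrm{dist}(z,\mathcal Z^*)^{\beta+1}.\tag{1}$$

**Optimistic Gradient Descent Ascent (OGDA).** From $\hat z_1=z_0\in\mathcal Z$, the algorithm computes
$$z_t=\Pi_{\mathcal Z}(\hat z_t-\eta F(z_{t-1})),\qquad \hat z_{t+1}=\Pi_{\mathcal Z}(\hat z_t-\eta F(z_t)).$$

**Smoothness.** Let $k\ge1$ be real and $m=\lceil k\rceil-1$. A map is *smooth of order $k$* if it has $m$ continuous derivatives and the $m$-th is locally $(k-m)$-Hölder. Order $1$ means locally Lipschitz, and order $2$ means a locally Lipschitz Jacobian.

**Tame sets.** We call a set or map *tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and real powers. Every semialgebraic set is tame, including polytopes, ellipsoids and spectrahedra. This structure is o-minimal and polynomially bounded, and we use the following consequences (Miller, 1994; van den Dries and Miller, 1996).

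- **(T1)** A set defined by a first-order formula from tame sets, polynomial inequalities and real powers is tame.
- **(T2)** A tame family $(A_\varepsilon)_{0<\varepsilon<1}$ of nonempty sets has a tame selection $\varepsilon\mapsto a(\varepsilon)\in A_\varepsilon$.
- **(T3)** As $\varepsilon\downarrow0$, every bounded tame function converges. Every positive tame function is asymptotic to $c\varepsilon^b$ for some $c>0$ and $b\in\mathbb R$.

## 4 Convergence Results under SP-MS

We make three assumptions. The first is that of Wei et al.

**Assumption 1.** $F$ is $L$-Lipschitz on $\mathcal Z$.

**Assumption 2.** $F$ extends to a map that is smooth of order $k$ on a neighborhood of $\mathcal Z$.

**Assumption 3.** Each of $\mathcal X,\mathcal Y$ is either tame, or has nonempty interior and a boundary that is smooth of order $k+1$.

The objective is not assumed to be tame.

Informally, at distance $r$ from the equilibria SP-MS guarantees a speed of order $r^{\beta+1}$. If the motion points inward, the distance halves in about $r^{-\beta}$ rounds. If the motion is circular, only the second-order damping of OGDA helps, and halving takes about $r^{-2\beta}$ rounds. Our task is to measure how much slow rotation a fixed smooth problem can support.

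We first write OGDA as an inexact proximal method. For $t\ge2$ let
$$v_t=\hat z_{t-1}-\hat z_t,\quad e_t=\eta F(\hat z_t)-\eta F(z_{t-1}),\quad g_t=v_t+e_t,\quad V_t^2=\|g_t\|^2+\|e_t\|^2.$$
The projection step gives $g_t\in\eta F(\hat z_t)+\mathcal N(\hat z_t)$. The next lemma follows the potential argument of Cai, Oikonomou and Zheng (2022), keeping its negative terms.

**Lemma 1.** *Under Assumption 1 and $0<\eta<\frac1{2L}$, the sequence $\hat z_t$ converges to some $z_\infty\in\mathcal Z^*$. There is $B\ge1$ such that, with $r_t^2=\|\hat z_t-z_\infty\|^2+2BV_t^2$, the following hold for $t\ge2$.*

- *(a) $V_t$ and $r_t$ are nonincreasing and tend to $0$, and $V_{2t}^2\le8r_t^2/t$.*
- *(b) $\sum_{s\ge t}(\|e_s\|^2+\|v_{s+1}-v_s\|^2)\le BV_t^2$.*
- *(c) $r_t^2\le4\,\mathrm{dist}^2(\hat z_t,\mathcal Z^*)+10BV_t^2$.*
- *(d) $\|z_t-z_\infty\|\le2r_t$ and $\mathrm{res}(z_t)=O(V_t)$.*

Now center the graph of the operator at the limit point:
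$$\Gamma=\{(z-z_\infty,\ \eta F(z)+n):z\in\mathcal Z,\ n\in\mathcal N(z)\}.$$
A long stretch of the trajectory can be closed into a cycle in $\Gamma$ with small average error. Our main tool says that the displacement along such a cycle grows at most like the square root of the elapsed time, with a small coefficient. For periodic sequences, $\mathbb E$ denotes the average over one period.

**Lemma 2.** *Let Assumptions 1–3 hold with $k>1$, and let $0<\eta<\frac1{2L}$. There are $r_0\in(0,1]$ and $K$ with the following property. Suppose $0<r\le r_0$, $\nu>0$, and $(u_t,g_t)_{t\in\mathbb Z}$ is any periodic sequence in $\Gamma$ with*
$$\|u_t\|\le r\ \text{ for all }t,\qquad \mathbb E\|g_t-(u_{t-1}-u_t)\|\le\nu.$$
*Then for every integer $\theta\ge1$,*
$$\big(\mathbb E\|u_{t+\theta}-u_t\|\big)^2\le K\theta\max\{r\nu,\ r^2\nu^{1-1/k}\}.$$

The proof extracts a slow rotation from any cycle that violates the bound. Monotonicity lets us shrink this rotation toward $z_\infty$ until $F$ can be replaced by its Taylor polynomial. The polynomial model then contains a second rotation, in almost the same plane but with a different frequency. The two rotations together contradict monotonicity.

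SP-MS forces a displacement of order $r$ within about $r^{-\beta}$ rounds. Comparing this with Lemma 2 gives the main result. Define
$$\lambda(\beta,k)=\begin{cases}2\beta,&1\le k\le2-\frac1{\beta+1},\\[3pt] \dfrac{\beta k}{k-1}-1,&2-\frac1{\beta+1}\le k\le\beta+1,\\[6pt] \beta,&k\ge\beta+1.\end{cases}$$

**Theorem 3.** *Suppose Assumptions 1–3 hold, and SP-MS holds with $\beta>0$. For every $0<\eta<\frac1{2L}$ and every starting point, OGDA satisfies*
$$\mathrm{dist}^2(z_t,\mathcal Z^*)\le\|z_t-z_\infty\|^2=O\big(t^{-2/\lambda(\beta,k)}\big).$$

The proof is in Appendix C. The first regime is the rate of Wei et al., and it needs only Assumption 1. The improvement is strict for all $k>2-\frac1{\beta+1}$, so a Lipschitz Hessian is always enough. The equilibrium need not be unique, and (1) is used only near $z_\infty$. Convexity and concavity enter only through monotonicity of $F$, so the theorem also holds for monotone variational inequalities.

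The exponent is optimal in all three regimes.

**Theorem 4.** *For every $\beta>0$ and $k\ge1$ there is a convex-concave problem on compact sets that satisfies Assumptions 1–3 and SP-MS with parameter $\beta$, together with a starting point, such that for every $0<\eta\le\frac1{8L}$,*
$$\limsup_{t\to\infty}\ t^{2/\lambda(\beta,k)}\,\mathrm{dist}^2(z_t,\mathcal Z^*)>0.$$
*If $k<\beta+1$, one can take $\mathcal Z=[-1,1]^2$ and any starting point outside $\mathcal Z^*$.*

Theorem 3 also determines the rate in the curved example of Wei et al. (2021, Theorem 9).

**Corollary 5.** *Let $f(x,y)=x_2y_1-x_1y_2$ and $\mathcal X=\mathcal Y=\{(a,b):0\le a\le\frac12,\ a^2\le b\le\frac14\}$. For $0<\eta<\frac12$, OGDA satisfies $\mathrm{dist}^2(z_t,\mathcal Z^*)=O(t^{-2})$.*

This matches their lower bound $\Omega(t^{-2})$, proved for $\eta\le\frac1{64}$ and $x_0=y_0=(\frac12,\frac14)$.

## 5 Convergence Results without SP-MS

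A smooth problem can fail SP-MS for every $\beta$; the objective $e^{-1/x^2}$ near $x=0$ is an example. Lemma 2 remains useful in this case. By Lemma 1(b), while the residual stays at one level around time $T$, the trajectory is on average nearly straight over stretches of order $\sqrt T$ rounds. Lemma 2 limits the speed of such motion.

**Theorem 6.** *Suppose Assumptions 1–3 hold with $k>2$. For every $0<\eta<\frac1{2L}$ and every starting point, OGDA satisfies*
$$\mathrm{res}(z_t)=O\big(t^{-\frac34+\frac1{2k}}\big).$$
*If $\mathcal Z$ is bounded, the same bound holds for $\alpha_f(z_t)$.*

In particular, every $C^\infty$ convex-concave problem over polytopes has last-iterate duality gap $O(t^{-3/4+\epsilon})$ for each $\epsilon>0$. The restriction $k>2$ cannot be removed.

**Theorem 7.** *Let $k\ge1$ and $\gamma>\max\{\frac12,1-\frac1k\}$. There is a convex-concave problem on $[-1,1]^2$ satisfying Assumptions 1–3 such that $\limsup_t t^\gamma\alpha_f(z_t)=\infty$ for every $0<\eta\le\frac1{8L}$ and every starting point outside $\mathcal Z^*$.*

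Thus an exponent above $1/2$ holds for all problems of order $k$ exactly when $k>2$. We do not determine the best exponent for the gap in that range. It lies between $\frac34-\frac1{2k}$ and $1-\frac1k$.

## References

- H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 2009.
- J. M. Borwein, G. Li and M. K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.*, 2017. arXiv:1510.06823.
- Y. Cai, A. Oikonomou and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1988.
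- N. Golowich, S. Pattathil and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020.
- E. Gorbunov, A. Taylor and G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. *NeurIPS*, 2022.
- Z. Jia, Y. Shehu and Y. Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643, 2026.
- G. Li and B. S. Mordukhovich. Hölder metric subregularity with applications to proximal point method. *SIAM J. Optim.*, 2012.
- C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic*, 1994.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- *Optimistic multiplicative weights in zero-sum games: linear convergence and sharp optimism thresholds.* arXiv:2612.48891.
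- F. Orabona. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773, 2026.
- L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
- C.-Y. Wei, C.-W. Lee, M. Zhang and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021. arXiv:2006.09517.
- T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

## A Proof of Lemma 1

Fix $t\ge2$ and write $a=v_{t+1}-v_t$, $b=\hat z_t-z_t$ and $d=z_t-\hat z_{t+1}$. Then $v_{t+1}=b+d$ and $\|e_{t+1}\|\le\eta L\|d\|$. The projections give
$$n_t:=v_t-\eta F(z_{t-1})\in\mathcal N(\hat z_t),\qquad n':=b-\eta F(z_{t-1})\in\mathcal N(z_t),$$
and $n_t-n'=d-a$.

**Decrease of $V_t$.** Use monotonicity of $F$ and the normal cone inequalities for $n_{t+1}$, $n_t$ and $n'$, in that order:
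$$\langle g_t-g_{t+1},v_{t+1}\rangle\ge\langle n_t,v_{t+1}\rangle\ge\langle n_t,d\rangle\ge\langle n_t-n',d\rangle=\|d\|^2-\langle a,d\rangle.$$
Also $\langle n_t,v_{t+1}\rangle\ge0$, so the leftmost term is nonnegative. Adding its two lower bounds gives
$$\|g_t\|^2-\|g_{t+1}\|^2-\|a-e_t\|^2+\|e_{t+1}\|^2=2\langle g_t-g_{t+1},v_{t+1}\rangle\ge\|d\|^2-\langle a,d\rangle.$$
After completing squares,
$$V_t^2-V_{t+1}^2\ge\|a-e_t-\tfrac d2\|^2+\|e_t-\tfrac d2\|^2+(\tfrac12-2\eta^2L^2)\|d\|^2.$$
The right side is a positive definite form in $(a,e_t,d)$. Hence, for some $B\ge1$ depending only on $\eta L$,
$$\|a\|^2+\|e_t\|^2+\|d\|^2\le B(V_t^2-V_{t+1}^2).\tag{2}$$
This proves (b) and the monotonicity of $V_t$.

**Decrease of the distance.** Let $z^*\in\mathcal Z^*$. The quantities $\langle n_{t+1},\hat z_{t+1}-z^*\rangle$, $\langle F(z_t),z_t-z^*\rangle$ and $\langle n',d\rangle$ are nonnegative. Therefore
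$$\begin{aligned}\|\hat z_{t+1}-z^*\|^2-\|\hat z_t-z^*\|^2&\le-\|b+d\|^2+2\eta\langle F(z_t),d\rangle\\&\le-\|b\|^2-\|d\|^2+2\eta\langle F(z_t)-F(z_{t-1}),d\rangle\\&\le-\tfrac12\|b\|^2+2\|e_t\|^2.\end{aligned}$$
The last step uses $\eta\|F(z_t)-F(z_{t-1})\|\le\frac12\|b\|+\|e_t\|$. Moreover,
$$V_{t+1}^2\le2\|v_{t+1}\|^2+3\|e_{t+1}\|^2\le4\|b\|^2+5\|d\|^2.$$
Combining these bounds with (2), the quantity $\Theta_t(z^*)=\|\hat z_t-z^*\|^2+2BV_t^2$ satisfies
$$\Theta_{t+1}(z^*)\le\Theta_t(z^*)-\tfrac18V_{t+1}^2.\tag{3}$$

So $\hat z_t$ is bounded and $g_t\to0$, and any cluster point $z_\infty$ is an equilibrium. Applying (3) with $z^*=z_\infty$ gives convergence and (a).

For (c), take $z^*=\Pi_{\mathcal Z^*}(\hat z_t)$. By (3), $\|z_\infty-z^*\|^2\le\Theta_t(z^*)$, so $\|\hat z_t-z_\infty\|^2\le4\Theta_t(z^*)$.

For (d), inequality (2) gives $\|d\|\le\sqrt BV_t\le r_t$, so $\|z_t-z_\infty\|\le2r_t$. Finally, $\|b\|\le\|v_{t+1}\|+\|d\|=O(V_t)$, and
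$$\eta\,\mathrm{res}(z_t)\le\|\eta F(z_t)+n'\|\le\tfrac32\|b\|+\|e_t\|.\qquad\blacksquare$$

## B Proof of Lemma 2

### B.1 Auxiliary Lemmas

The set $\Gamma$ is the graph of a maximal monotone operator and contains $(0,0)$. In particular $\langle u,g\rangle\ge0$ on $\Gamma$. By Minty's theorem (Minty, 1962), for every $q\in\mathbb R^N$ and $\theta>0$ there is $(u,g)\in\Gamma$ with
$$u+\theta g=q,\qquad\text{and then}\qquad\|u\|\le\|q\|,\quad\theta\|g\|\le\|q\|.\tag{4}$$

**Lemma 8.** *There is a surjection $\Phi:\mathbb R^N\to\Gamma$ such that $(u,g)=\Phi(q)$ implies*
$$\|u\|\le\|q\|,\qquad\|g\|\le3\|q\|,\qquad\|q\|\le\tfrac32\|u\|+\|g\|.$$
*There is also a tame map $\widehat\Phi$ with $\|\Phi(q)-\widehat\Phi(q)\|=O(\|q\|^k)$ as $q\to0$.*

*Proof.* Put $q_\infty=z_\infty-\eta F(z_\infty)$, so that $\Pi_{\mathcal Z}(q_\infty)=z_\infty$. With $z=\Pi_{\mathcal Z}(q_\infty+q)$, define
$$\Phi(q)=(z-z_\infty,\ \eta F(z)+q_\infty+q-z).$$
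This maps onto $\Gamma$, because $z=\Pi_{\mathcal Z}(z+n)$ exactly when $n\in\mathcal N(z)$. The three bounds follow from nonexpansiveness of the projection and the identity $q=u+g-\eta(F(z)-F(z_\infty))$.

Next we approximate $\Pi_{\mathcal X}$ to order $k$ by a tame map near the $x$-component of $q_\infty$. If $\mathcal X$ is tame, then $\Pi_{\mathcal X}$ itself is tame by (T1). Near an interior point of $\mathcal X$, the projection is the identity.

In the remaining case the boundary is smooth of order $k+1$; let $n(p)$ be its outer unit normal at $p$. The map $(p,s)\mapsto p+sn(p)$ is smooth of order $k>1$. Its differential is invertible for $s\ge0$, since the principal curvatures are nonnegative. By the inverse function theorem, $s$ and $n$ are locally functions of order $k$ of the point $w=p+sn(p)$, and
$$\Pi_{\mathcal X}(w)=w-\max\{s,0\}\,n.$$
Replacing $s$ and $n$ by their Taylor polynomials gives the approximation. The set $\mathcal Y$ is treated in the same way.

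To obtain $\widehat\Phi$, substitute these approximations into the formula for $\Phi$, and replace $F$ by its Taylor polynomial of degree $\lceil k\rceil-1$ at $z_\infty$. ∎

We say that a pair of vectors $(\xi,h)$ *passes the test* $(u,g)$, with center $c$ and slack $\sigma$, if
$$|\langle\xi,g\rangle+\langle h,u\rangle|\le\sigma+\langle g,u-c\rangle.\tag{5}$$
The next lemma is a local form of the fact that the convex function of Fitzpatrick (1988) dominates the inner product.

**Lemma 9.** *Let $\xi,h,c,\xi',h',c'$ have norm at most $\Delta$. Suppose $(\xi,h)$ and $(\xi',h')$, with centers $c$ and $c'$ and slack $\sigma$, pass every test $(u,g)\in\Gamma$ with $\|u\|,\|g\|\le3\Delta$. Then*
$$|\langle\xi,h'\rangle+\langle\xi',h\rangle|\le4\sigma+|\langle\xi,h\rangle|+|\langle\xi',h'\rangle|.$$

*Proof.* Let $\bar\xi,\bar h,\bar c$ be the midpoints of the corresponding vectors. They also satisfy (5). For either sign, put $P=\bar c\pm\bar\xi$ and $Q=\pm\bar h$. By (4), choose $(u,g)\in\Gamma$ with $u+g=P+Q$; then $\|u\|,\|g\|\le3\Delta$. Inequality (5) gives
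$$\sigma\ge\langle P,g\rangle+\langle Q,u\rangle-\langle u,g\rangle=\langle P,Q\rangle+\|g-Q\|^2\ge\pm\langle\bar c,\bar h\rangle+\langle\bar\xi,\bar h\rangle.$$
Averaging over the sign gives $\langle\xi+\xi',h+h'\rangle\le4\sigma$. The same argument applies with $(-\xi',-h')$ in place of $(\xi',h')$. Expanding the two inequalities proves the lemma. ∎

### B.2 Proof of the Lemma

Choose $r_0\le1$ so that the approximation in Lemma 8 holds for $\|q\|\le16r_0$. Then there is a constant $M$ with the following property.

> **(★)** If $\delta\le r_0$, $\|q\|\le16\delta$ and $\|\xi\|,\|h\|,\|c\|\le\delta$, then exchanging the tests $\Phi(q)$ and $\widehat\Phi(q)$ changes the slack needed in (5) by at most $M\delta^{k+1}$.

Indeed, all vectors in (5) have norm $O(\delta)$, and the two tests differ by $O(\delta^k)$.

For a cycle as in Lemma 2, write
$$S(j)=\mathbb E\|u_{t+j}-u_t\|,\qquad\tilde e_t=g_t-(u_{t-1}-u_t),\qquad\delta=\min\{r,\nu^{1/k}\}.$$
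The maximum in the statement of the lemma equals $r^2\nu/\delta$. Let $\theta\ge1$ maximize $S(j)/\sqrt j$, which is possible because $S$ is bounded. Put
$$S=S(\theta),\qquad R=\frac{S^2\delta}{\theta r^2\nu}.$$
Suppose the lemma is false. Then there is a sequence of cycles with $R\to\infty$. Asymptotic notation in Claims 1–4 refers to this sequence.

**Claim 1.** *We have $\mathbb E\langle g_t,u_t\rangle\le r\nu$, $\theta\to\infty$ and $\nu=o(S/\theta)$.*

By periodicity,
$$\mathbb E\langle g_t,u_t\rangle+\tfrac12\mathbb E\|u_t-u_{t-1}\|^2=\mathbb E\langle\tilde e_t,u_t\rangle\le r\nu.$$
Both terms on the left are nonnegative. This gives the first statement and also $S^2\le2\theta^2r\nu$. On the other hand $S^2\ge R\theta r\nu$, since $\delta\le r$. Hence $\theta\ge R/2$, and $\theta\nu/S\le S/(Rr)\le2/R$.

**Claim 2.** *Let $w_t$ be real weights with the same period, $|w_t|\le1$ and $\mathbb Ew_t=0$. Put $(\xi,h)=\mathbb E[w_t(u_t,g_t)]$ and $c=\mathbb Eu_t$. Then $|\langle\xi,h\rangle|\le2r\nu$. Moreover, $(\xi,h)$ passes every test $(u,g)\in\Gamma$ with $\|u\|\le16r$, with center $c$ and slack $18r\nu$.*

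Note that $\|\mathbb Eg_t\|=\|\mathbb E\tilde e_t\|\le\nu$. The numbers $m_{st}=\langle g_s-g_t,u_s-u_t\rangle$ are nonnegative, and their average over $s,t$ is
$$2\mathbb E\langle g_t,u_t\rangle-2\langle\mathbb Eg_t,c\rangle\le4r\nu.$$
The average of $w_sw_tm_{st}$ is $-2\langle\xi,h\rangle$. This proves the first statement.

For the second, put $m_t=\langle g_t-g,u_t-u\rangle\ge0$. Then
$$\langle\xi,g\rangle+\langle h,u\rangle=\mathbb E[w_t\langle g_t,u_t\rangle]-\mathbb E[w_tm_t].$$
The absolute value of the right side is at most
$$r\nu+\mathbb Em_t\le2r\nu+\nu\|u\|+\langle g,u-c\rangle.$$

**Claim 3.** *There are two pairs $(\xi,h)$ and $(\xi',h')$ of the form in Claim 2 with*
$$\|\xi\|\ge\frac S{12N},\qquad\|\xi'\|\le S,\qquad\theta\|h\|=O(S),\qquad\|\theta h'+\xi\|=o(S).$$

On periodic sequences, use the norm $\|p\|_1=\mathbb E\|p_t\|$ and the commuting operators
$$(D_jp)_t=p_{t+j}-p_t,\qquad(A_jp)_t=\frac1j\sum_{i=1}^jp_{t+i}.$$
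Their norms are at most $2$ and $1$, respectively. Telescoping gives
$$A_jg=-D_ju/j+A_j\tilde e.\tag{6}$$
Let $D=D_\theta$, $n=\lfloor\theta/400\rfloor$ and $A=A_n$. By the choice of $\theta$, we have $S(j)\le S\sqrt{j/\theta}$ for all $j$. Since $D^2=D_{2\theta}-2D$,
$$\|D^2u\|_1\ge(2-\sqrt2)S,\qquad\|D^2(u-Au)\|_1\le4\max_{j\le n}S(j)\le S/5.$$
Thus $\|D^2Au\|_1\ge S/3$, and some coordinate of $D^2Au$ has mean absolute value at least $S/(3N)$. Let $s_t$ be the sign of that coordinate, and set
$$(\xi,h)=\tfrac14\mathbb E\big[s_t\,(D^2A(u,g))_t\big],\qquad(\xi',h')=\tfrac14\mathbb E\big[s_t\,(DAA_\theta(u,g))_t\big].$$
Moving the operators onto $s$ shows that both pairs come from mean-zero weights bounded by $1$. The bounds on $\xi$ and $\xi'$ are immediate. By (6),
$$\|h\|\le\|Ag\|_1\le S/\sqrt{n\theta}+\nu,\qquad\|h'+\xi/\theta\|\le\nu/2.$$
Claim 1 now gives the last two bounds.

**Claim 4.** *There is a constant $C_1$ such that for every $\varepsilon\in(0,1)$ the following system has a solution. The unknowns are real numbers $\delta\in(0,r_0]$ and $\theta\ge1/\varepsilon$, and vectors $c,\xi,h,\xi',h'$ of norm at most $\delta$ with $\xi\ne0$. With $E=\|\xi\|^2/\theta$, the conditions are:*

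- *(i) $\|\xi'\|\le C_1\|\xi\|$, $\ \theta\|h\|\le C_1\|\xi\|$ and $\|\theta h'+\xi\|\le\varepsilon\|\xi\|$;*
- *(ii) $\delta^{k+1}$, $|\langle\xi,h\rangle|$ and $|\langle\xi',h'\rangle|$ are at most $\varepsilon E$;*
- *(iii) both pairs pass every test $\widehat\Phi(q)$ with $\|q\|\le16\delta$, with center $c$ and slack $\varepsilon E$.*

Take $c=\mathbb Eu_t$ and the four vectors of Claim 3. Eventually all five have norm at most $r$, because $S\le2r$ and $\theta\to\infty$. Multiply all five by $\delta/r\le1$. Condition (i) is invariant under this scaling, so it eventually holds by Claim 3. After scaling,
$$E\ge\frac{\delta^2S^2}{144N^2r^2\theta}=\frac{R\,\delta\nu}{144N^2},\qquad\text{so}\qquad\delta\nu=o(E).$$
We have $\delta^{k+1}\le\delta\nu$. By Claim 2, the two scaled inner products are at most $2\delta\nu$ in absolute value. So (ii) eventually holds.

For (iii), multiply the test inequality of Claim 2 by $\delta/r$ and use $(\delta/r)\langle g,u\rangle\le\langle g,u\rangle$. The scaled pairs then pass all tests $\Phi(q)$ with $\|q\|\le16\delta$, with the scaled center and slack $18\delta\nu$. By (★), they pass the tests $\widehat\Phi(q)$ with slack $(18+M)\delta\nu=o(E)$. This proves the claim.

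**Conclusion.** The system in Claim 4 no longer involves $\Gamma$ or the cycles, and it is tame by (T1). By (T2), choose a solution as a tame function of $\varepsilon$, and write $\rho=\|\xi\|$. By (i) and (T3), as $\varepsilon\downarrow0$,
$$\xi/\rho\to p,\qquad\theta h'/\rho\to-p,\qquad\xi'/\rho\to p',\qquad\theta h/\rho\to p'',$$
for some vectors $p,p',p''$ with $\|p\|=1$. Each of $\rho,\delta,\theta,E$ is asymptotic to a positive multiple of a power of $\varepsilon$. Since $\theta\ge1/\varepsilon$, we have $\theta\sim c_0\varepsilon^{-b}$ with $b\ge1$.

Fix any $\ell\le1$ close enough to $1$ that $\delta(\ell\varepsilon)/\delta(\varepsilon)$ has its limit in $(\frac12,2)$. We apply Lemma 9 to the pair $(\xi,h)$ at parameter $\varepsilon$ and the pair $(\xi',h')$ at parameter $\ell\varepsilon$, with $\Delta=\max\{\delta(\varepsilon),\delta(\ell\varepsilon)\}$.

By Lemma 8, every test required there equals $\Phi(q)$ for some $q$ with
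$$\|q\|\le8\Delta\le16\min\{\delta(\varepsilon),\delta(\ell\varepsilon)\}.$$
By (ii), (iii) and (★), both pairs pass these tests with slack $o(E(\varepsilon))$. Lemma 9 and (ii) give
$$\langle\xi(\varepsilon),h'(\ell\varepsilon)\rangle+\langle\xi'(\ell\varepsilon),h(\varepsilon)\rangle=o(E(\varepsilon)).$$
Divide by $\rho(\varepsilon)\rho(\ell\varepsilon)/\theta(\varepsilon)$, which has the same order as $E(\varepsilon)$, and let $\varepsilon\downarrow0$. We obtain
$$\ell^b=\langle p',p''\rangle.$$
This holds for all $\ell$ in an interval, which is impossible because $b\ge1$. ∎

## C Proofs of Theorem 3 and Theorem 6

Both proofs use the following two observations.

**Plateaus.** Let $\gamma>0$, and let $a_t\ge0$ be nonincreasing with $t^\gamma a_t$ unbounded. Then there is a sequence of integers $T\to\infty$ with
$$T^\gamma a_T\to\infty,\qquad a_{4T}\ge4^{-\gamma}a_T.\tag{7}$$
Indeed, the sequence $4^{j\gamma}a_{4^j}$ is unbounded. Take $T=4^j$ whenever it sets a new record at index $j+1$.

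**Closing the trajectory.** Let $T$ be large and $r=r_T>0$. Extend $(u_t,g_t)=(\hat z_t-z_\infty,g_t)$, $2T\le t<4T$, periodically, and define $\tilde e_t$ and $S(j)$ as in Appendix B. Closing the cycle adds one error of norm at most $2r$. By Lemma 1(a,b) and Cauchy–Schwarz,
$$\sum_{t=2T}^{4T-1}\|\tilde e_t\|\le2r+\sqrt{2TB}\,V_{2T}\le(2+4\sqrt B)r.$$
So Lemma 2 applies with $\nu=(1+2\sqrt B)r/T$. For $k>1$ it gives, uniformly in $j\ge1$,
$$S(j)=O\big(r\sqrt{j\,\Omega}\big),\qquad\Omega:=\max\{1/T,\ (r/T)^{1-1/k}\}.\tag{8}$$

*Proof of Theorem 3.* Write $\lambda=\lambda(\beta,k)$. By Lemma 1(d), it suffices to show $r_t=O(t^{-1/\lambda})$. Suppose not, and take $T$ as in (7) for $a_t=r_t$ and $\gamma=1/\lambda$. We will show $r^\lambda=O(1/T)$, which contradicts (7).

For $2T\le t<4T$ we have $r_t\ge4^{-1/\lambda}r$ and $V_t\le r\sqrt{8/T}$. By Lemma 1(c), there is $c>0$ such that, for large $T$,
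$$\mathrm{dist}(\hat z_t,\mathcal Z^*)\ge cr\qquad(2T\le t<4T).\tag{9}$$
Then (1) gives $\eta C(cr)^{\beta+1}\le V_{2T}\le r\sqrt{8/T}$, so $r^{2\beta}=O(1/T)$. This settles the first regime.

In the other two regimes, $k>1$ and $\lambda=\max\{\beta,\frac{\beta k}{k-1}-1\}$. We use a discrete form of Brézis's classical comparison between the resolvent and the semigroup of a monotone operator.

Let $\theta=\lceil r^{-\beta}\rceil$. For each $t$, use (4) to choose $(u,g)\in\Gamma$ with $u+\theta g=u_t$, and put $\ell_t=u_t-u=\theta g$. Note that $\|u\|\le r$. By (9), and by (1) at the point $z_\infty+u$,
$$cr\le\|\ell_t\|+\Big(\frac{\|\ell_t\|}{\eta C\theta}\Big)^{1/(\beta+1)}.$$
Since $\theta\ge r^{-\beta}$, it follows that $\|\ell_t\|\ge c'r$ for a constant $c'>0$.

For an upper bound, sum the inequalities $\langle g_{t+j}-g,u_{t+j}-u\rangle\ge0$ over $1\le j\le\theta$ along the cycle. Using
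$$\langle u_{s-1}-u_s,u_s-u\rangle\le\tfrac12\|u_{s-1}-u\|^2-\tfrac12\|u_s-u\|^2,$$
we get
$$\|\ell_t\|^2+\Big\langle\ell_t,\frac1\theta\sum_{j=1}^\theta(u_{t+j}-u_t)\Big\rangle\le\tfrac12\|\ell_t\|^2+2r\sum_{j=1}^\theta\|\tilde e_{t+j}\|.$$
Solving this quadratic inequality gives
$$\|\ell_t\|\le\frac2\theta\sum_{j=1}^\theta\|u_{t+j}-u_t\|+2\Big(r\sum_{j=1}^\theta\|\tilde e_{t+j}\|\Big)^{1/2}.$$
Average over $t$ and apply (8):
$$c'r\le2\max_{j\le\theta}S(j)+2\sqrt{r\theta\nu}=O\big(r\sqrt{\theta\Omega}\big).$$
Thus $r^\beta=O(\Omega)$. According to which term attains the maximum in $\Omega$, either $r^\beta=O(1/T)$ or $r^{\beta k/(k-1)-1}=O(1/T)$. Since $r\le1$, both cases give $r^\lambda=O(1/T)$. ∎

*Proof of Theorem 6.* Let $\gamma=\frac34-\frac1{2k}$. By Lemma 1(d), it suffices to show $V_t=O(t^{-\gamma})$. Suppose not, take $T$ as in (7) for $a_t=V_t$, and put $V=V_T$.

For $2T\le t<3T$ we have $V/4\le V_t\le\|v_t\|+2\|e_t\|$. By Lemma 1(b), for large $T$,
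$$\sum_{t=2T}^{3T-1}\|v_t\|\ge TV/4-2\sqrt{TB}\,V\ge TV/8.$$
Let $\theta=\lfloor\sqrt T/(16\sqrt{2B})\rfloor$. For these $t$ the index $t+\theta$ is less than $4T$, so
$$\|u_{t+\theta}-u_t\|=\Big\|\sum_{j=1}^\theta v_{t+j}\Big\|\ge\theta\|v_t\|-\theta\sum_{j=0}^{\theta-1}\|v_{t+j+1}-v_{t+j}\|.$$
Summing over $t$ and using Lemma 1(b) again,
$$2T\,S(\theta)\ge\theta TV/8-\theta^2\sqrt{2TB}\,V\ge\theta TV/16.$$
By (8) and $r\le1$, we get $\theta V^2=O(T^{-1+1/k})$. Hence $V=O(T^{-\gamma})$, which contradicts (7). ∎

## D Proofs of Theorem 4 and Theorem 7

### D.1 Theorem 4 for $k<\beta+1$

We build a problem that is almost a pure rotation on each of a sequence of widely separated scales.

Choose $\chi\in C^\infty(\mathbb R)$ supported in $[-3,3]$ with $\chi(x)=x$ on $[-2,2]$. Choose a convex $\phi\in C^\infty(\mathbb R)$ that vanishes on $[-1,1]$, such that $\phi''$ is supported in $\{1\le|x|\le4\}$ and $\phi''\ge\|\chi\|_\infty|\chi''|$. Then
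$$\psi(x,y)=-\chi(x)\chi(y)+\phi(x)-\phi(y)$$
is convex-concave and equals $-xy$ on $[-1,1]^2$. All its derivatives of positive order are bounded. Let $G=\sup\|\nabla\psi\|\ge1$ and $\Lambda=5G$.

Put $\lambda=\lambda(\beta,k)$ and $\mu=1+\lambda-\beta$. Then $1<\mu\le1+\beta$ and $\mu(k-1)\le\beta$. Define
$$\rho_0=1,\qquad\rho_{j+1}=\rho_j^\mu/\Lambda,\qquad\omega_j=\rho_j^\beta.$$
On $\mathcal Z=[-1,1]^2$ let
$$f(z)=xy+\sum_{j\ge1}(\omega_{j-1}-\omega_j)\,\rho_j^2\,\psi(z/\rho_j).$$
This function is convex-concave, with $f(0)=0$ and $F(0)=0$. The map $F$ is Lipschitz because $\sum_j(\omega_{j-1}-\omega_j)=1$. With $J(x,y)=(y,-x)$, telescoping gives
$$\|F(z)-\omega_jJz\|\le G\omega_j\rho_{j+1}\qquad\text{on }[-\rho_j,\rho_j]^2.\tag{10}$$

**Claim 1.** *$F$ is smooth of order $k$ on $\mathbb R^2$.*

We may assume $k>1$. We have $\omega_{j-1}\le\rho_{j-1}^{\mu(k-1)}=(\Lambda\rho_j)^{k-1}$. So the $i$-th derivative of the $j$-th summand of $F$ is $O(\rho_j^{k-i})$, and the derivatives up to order $m=\lceil k\rceil-1$ converge uniformly.

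If $k$ is not an integer, the bound $\rho_{j+1}\le\rho_j/5$ gives
$$\|D^mF(z)-D^mF(z')\|=O\Big(\sum_j\min\{\rho_j^{k-m},\ \rho_j^{k-m-1}\|z-z'\|\}\Big)=O(\|z-z'\|^{k-m}).$$
If $k\ge2$ is an integer, the $k$-th derivative of the $j$-th summand is $O(1)$, and it vanishes unless $|x|$ or $|y|$ lies in $[\rho_j,4\rho_j]$. These intervals are disjoint. The partial sums therefore have uniformly bounded $k$-th derivatives, and $D^mF$ is Lipschitz.

**Claim 2.** *$\mathcal Z^*=\{0\}$, and SP-MS holds with parameter $\beta$.*

Given $z\in\mathcal Z\setminus\{0\}$, choose $j\ge0$ with $\Lambda\rho_{j+1}<\|z\|\le\Lambda\rho_j$. Put $s=\min\{\rho_j,\|z\|\}$, so that $s\ge\Lambda\rho_{j+1}$ and $s\ge\|z\|/\Lambda$. Let $z'=sJ^\top z/\|z\|$. Then $\langle Jz',z-z'\rangle=s\|z\|$ and $\|z-z'\|\le2\|z\|$. By monotonicity and (10),
$$\frac{\langle F(z),z-z'\rangle}{\|z-z'\|}\ge\frac{\langle F(z'),z-z'\rangle}{\|z-z'\|}\ge\omega_j\Big(\frac s2-G\rho_{j+1}\Big)\ge\frac{\omega_js}4\ge\frac14\Big(\frac{\|z\|}\Lambda\Big)^{\beta+1}.$$
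This proves both statements.

**Claim 3.** *Let $0<\eta\le\frac1{8L}$ and $z_0\ne0$. There is $c>0$ such that, for every large $j$, some time $t\ge c\rho_j^{-\lambda}$ satisfies $\rho_j/20\le\|z_t\|\le\rho_j$.*

We first show by induction that $\|z_{t-1}\|\le2\|\hat z_t\|$. This holds at $t=1$. If it holds at $t$, then $\|F(z)\|\le L\|z\|$ gives
$$\|z_t-\hat z_t\|\le\tfrac14\|\hat z_t\|,\qquad\|\hat z_{t+1}-\hat z_t\|\le\tfrac5{32}\|\hat z_t\|.\tag{11}$$
Hence $\|z_t\|\le\frac{40}{27}\|\hat z_{t+1}\|$, which completes the induction.

By Lemma 1, $\hat z_t\to0$. For large $j$, let $t_j$ be the first time with $\|\hat z_t\|\le\rho_j/4$. By (11), $\|\hat z_{t_j}\|\ge\rho_j/5$.

Whenever $\|\hat z_t\|\le\rho_j/2$, both $z_{t-1}$ and $z_t$ have norm at most $\rho_j$, and the projections are inactive. Then (10) gives $z_t=\hat z_t+O(\omega_j\rho_j)$ and
$$\hat z_{t+1}=\hat z_t-\eta\omega_jJ\hat z_t+O(\omega_j^2\rho_j+\omega_j\rho_{j+1}).$$
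Since $\langle Jz,z\rangle=0$,
$$\big|\|\hat z_{t+1}\|^2-\|\hat z_t\|^2\big|=O(\omega_j^2\rho_j^2+\omega_j\rho_j\rho_{j+1})=O(\rho_j^{2+\lambda}),$$
with constants independent of $j$. So, for a small $c>0$, the norm $\|\hat z_t\|$ stays in $[\rho_j/10,\rho_j/2]$ up to time $t_j+\lfloor c\rho_j^{-\lambda}\rfloor$. At that time, (11) gives the claim.

At the times in Claim 3 we have $t^{2/\lambda}\|z_t\|^2\ge c^{2/\lambda}/400$. This proves Theorem 4 for $k<\beta+1$. ∎

### D.2 Theorem 4 for $k\ge\beta+1$

Take $\mathcal X=\{(a,b):|a|^{\beta+2}\le b\le1\}$, $\mathcal Y=\{0\}$ and $f=b$. The sets are tame, $F$ is constant, and the only equilibrium is the origin. We have $\|z\|^2\le2b^{2/(\beta+2)}$ on $\mathcal Z$, so the choice $z'=0$ verifies SP-MS with parameter $\beta$.

Start at $(a_0,b_0)=(1,1)$. Since $F$ is constant, $z_t=\hat z_{t+1}$, and each step projects $(a_t,b_t-\eta)$ onto $\mathcal X$. Suppose $b_t=a_t^{\beta+2}$ with $0<a_t\le1$. The projection onto the full epigraph of $|a|^{\beta+2}$ is a point $(a',|a'|^{\beta+2})$ with
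$$a_t-a'=\sigma(\beta+2)|a'|^\beta a'.$$
Here $\sigma\in[0,\eta]$ is the vertical displacement in the projection. This forces $0<a'\le a_t$, so the point lies in $\mathcal X$ and is the next iterate. Therefore
$$a_{t+1}^{-\beta}-a_t^{-\beta}\le\beta a_{t+1}^{-\beta-1}(a_t-a_{t+1})\le\eta\beta(\beta+2).$$
It follows that $\|z_t\|^2\ge a_t^2=\Omega(t^{-2/\beta})$. ∎

### D.3 Theorem 7

Use the problem of Appendix D.1 with $\beta>k-1$. By (10), $f(z)=\omega_jxy+O(\omega_j\rho_j\rho_{j+1})$ on $[-\rho_j,\rho_j]^2$. Also $\rho_{j+1}=o(\rho_j)$, because $\mu>1$. At the times in Claim 3, restricting both deviations to $[-\rho_j,\rho_j]$ gives
$$\alpha_f(z_t)\ge\omega_j\rho_j(|x_t|+|y_t|)-o(\omega_j\rho_j^2)=\Omega(\rho_j^{\beta+2})=\Omega\big(t^{-(\beta+2)/\lambda(\beta,k)}\big).$$
As $\beta\to\infty$, the exponent $(\beta+2)/\lambda(\beta,k)$ tends to $\max\{\frac12,1-\frac1k\}$. Choose $\beta$ so large that it is less than $\gamma$. ∎

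## E Proof of Corollary 5

Here $F(z)=(-y_2,y_1,-x_2,x_1)$, so $L=1$, $F(0)=0$ and $\langle F(z),z\rangle=0$. Let $z\in\mathcal Z\setminus\{0\}$. By symmetry we may assume $x_2\ge y_2$. Put $s=\sqrt{x_2}$, so that $x_1\le s$ and $\|z\|\le2s$.

The point $z'=(0,0,s/2,s^2/4)$ is feasible and satisfies $\|z-z'\|\le3s$. Hence
$$\frac{\langle F(z),z-z'\rangle}{\|z-z'\|}\ge\frac{s^3/2-s^3/4}{3s}\ge\frac{\|z\|^2}{48}.$$
So $\mathcal Z^*=\{0\}$ and SP-MS holds with $\beta=1$. The sets are semialgebraic and $F$ is linear, so Theorem 3 applies with $k=2$ and $\lambda=1$. ∎
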